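\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\medskip\noindent}
\newcommand{\ep}{\epsilon}
\newcommand{\cR}{{\cal R}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cB}{{\cal B}}
\begin{document}

\begin{center}
{\Large\bf Minimax Rates Faster than the Noise Level for the Linear Multiplier in SDEs driven by General Gaussian Processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} One path of $dX_t=\theta(t)X_t\,dt+\ep\,dG_t$, $X_0=1$, is observed on $[0,1]$. The noise $G$ is a continuous centered Gaussian process with known law, and $\theta$ lies in a H\"older ball of order $\rho$. We prove that the minimax risk at a point is at least of order $\ep$ whenever two multipliers that differ at that point have non-singular laws. Without this condition the risk can be positive and far smaller: for every $a>1$ we construct a noise for which it has exact order $\ep^a$. As $G$ ranges over the Gaussian processes with H\"older paths, the minimax exponents at an interior point are exactly the numbers $a>\rho/(\rho+1)$.

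\section{Introduction}

Nonparametric estimation for differential equations perturbed by a small Wiener process is treated in Kutoyants (1994). Kernel estimation of a linear multiplier under fractional Brownian noise is studied in Mishra and Prakasa Rao (2011), and minimax rates for a signal in additive fractional noise are obtained in Wang (1996). Prakasa Rao (2022) allows the noise to be any centered Gaussian process with H\"older paths, and states that kernel estimators then have risk $O(\ep)$, where $\ep$ is the noise level.

We ask whether the rate $\ep$ can be improved for some Gaussian noises. For a signal in additive Gaussian noise, the minimax risk of a linear functional over a convex class is governed by a concave modulus of continuity (Donoho (1994)), and it is either zero or at least of order $\ep$. The rate $\ep$ is also the efficient rate for regular parametric mean functions under general Gaussian noise (Kobayashi et al.\ (2025)). One might therefore expect two cases for the multiplier: a lower bound of order $\ep$ when there is a likelihood, and exact recovery when the laws are singular.

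We prove the first half of this for every continuous centered Gaussian noise (Theorem 3.1). Our main result, Theorem 3.2, shows that the second half fails. Every power $\ep^a$ with $a>1$, and more generally every rate satisfying the condition $(A_1)$ below, is the exact minimax rate over a full H\"older ball for a suitably constructed noise. The laws in these examples are pairwise singular, so a comparison of finitely many multipliers gives no lower bound at all. It is known from measure theory that a pairwise singular family need not admit an exact estimator (cf.\ Mauldin et al.\ (1983)). We know of no earlier instance of this for the present model, and of no earlier positive minimax risk of order $o(\ep)$ for it.

In Section 5 we determine all the possible exponents. Those not exceeding one come from classical arguments. They show that Theorem 5.1 of Prakasa Rao (2022) needs a further assumption on the noise. In display (4.2) of that paper the variance of an integral against $dG$ is computed from the covariance of $G$ instead of that of its increments. We do not use that computation.

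\section{Preliminaries}

Let $G$ be a centered Gaussian process on $[0,1]$ with continuous paths and $G_0=0$. For $0<\ep\le1$ we observe the whole path of
\[
X_t=1+\int_0^t\theta(s)X_s\,ds+\ep G_t,\qquad 0\le t\le1. \tag{2.1}
\]
Any non-zero initial value reduces to this one by scaling. The level $\ep$ and the law of $G$ are known, and $P_{\theta,\ep}$ denotes the law of $X$.

For $\beta=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, let $\|f\|_\beta$ be the larger of $\|f\|_\infty$ and the $\gamma$-H\"older constant of $f^{(k)}$. Let $C^\beta$ be the corresponding space. On a fixed compact interval this norm controls the intermediate derivatives, and we use freely the usual bounds for products and smooth functions of elements of $C^\beta$. Fix $\rho>0$ and $L>0$, and put
\[
\Theta=\{\theta:\|\theta\|_\rho\le L\},\qquad
\cR_\ep(t)=\inf_{\hat\theta}\,\sup_{\theta\in\Theta}E_\theta|\hat\theta(X)-\theta(t)|,
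\]
where the infimum is over all Borel functions of the path. Constants $C$ do not depend on $\ep$ or on $\theta\in\Theta$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants, for all small $\ep$.

Let $x_t=\exp(\int_0^t\theta(s)ds)$. For $\theta\in\Theta$, Gronwall's lemma gives
\[
x_t\ge e^{-L},\qquad \|X-x\|_\infty\le\ep e^L\|G\|_\infty . \tag{2.2}
\]

For $m>0$ write $J^mf(t)=\Gamma(m)^{-1}\int_0^t(t-s)^{m-1}f(s)\,ds$. For a Wiener process $W$ and $m>1/2$, the Riemann--Liouville process is
\[
(\Lambda_mW)_t=\frac{d}{dt}J^mW(t)=\frac1{\Gamma(m)}\int_0^t(t-s)^{m-1}dW_s .
\]
It is self-similar with index $m-1/2$. Its paths, extended by zero to negative times, belong to $C^\beta$ for every $\beta<m-1/2$, and these norms have moments of all orders. For $v\in L^2$,
\[
\Lambda_m(W+J^1v)=\Lambda_mW+J^mv. \tag{2.3}
\]

Below, $\ell$ runs over $1,\frac12,\frac14,\dots$, and $\|f\|_{\beta,\ell}$ is the norm of $s\mapsto f(\ell s)$ in $C^\beta[\frac14,1]$.

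\NI{\bf Lemma 2.1:} {\it Let $\beta>0$.

(a) Let $-1/2<\sigma<\beta$, and let $\phi\in C^\beta(\mathbb R)$ be supported in $[0,2]$. Then $J^1\phi=J^{\sigma+1}v$ for some $v\in L^2(0,\infty)$ with $\|v\|_{L^2}\le C\|\phi\|_\beta$.

(b) Let $f$ be a function on $[0,1]$ with $f(0)=0$. Then $\|f\|_\beta\le C\sum_\ell\ell^{-\beta}\|f\|_{\beta,\ell}$. If $1/2<m<\beta$ and the sum below is finite, then $f=J^mv$ on $[0,1]$ with}
\[
\|v\|_{L^2}\le C\sum_\ell\ell^{1/2-m}\|f\|_{\beta,\ell}.
\]

\NI{\bf Proof of (a):} If $\phi$ is smooth with compact support in $[0,\infty)$, take $v=J^{j-\sigma}\phi^{(j)}$ with an integer $j>\sigma$. Its Laplace transform is $z^\sigma$ times that of $\phi$, so
$2\pi\|v\|_{L^2}^2=\int|\lambda|^{2\sigma}|\hat\phi(\lambda)|^2d\lambda$.
For $\phi$ as in the statement this integral is at most $C\|\phi\|_\beta^2$. Indeed, $\|\phi\|_\beta$ controls both $\sup|\hat\phi|$ and the $L^2$-Sobolev norms of order less than $\beta$. Mollify $\phi$ with kernels supported in $(0,\infty)$ and pass to the limit.

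\NI{\bf Proof of (b):} Use a smooth dyadic partition of unity, and extend the last piece beyond $t=1$. This gives $f(t)=\sum_\ell\phi_\ell(t/\ell)$ on $[0,1]$, where $\phi_\ell$ is supported in $[\frac14,2]$ and $\|\phi_\ell\|_\beta\le C\|f\|_{\beta,\ell}$. The first bound follows. By (a), $\phi_\ell=J^mv_\ell$. Hence $\phi_\ell(\cdot/\ell)$ is the image under $J^m$ of $\ell^{-m}v_\ell(\cdot/\ell)$, whose $L^2$-norm is $\ell^{1/2-m}\|v_\ell\|_{L^2}$. Sum over $\ell$. \hfill$\Box$

\medskip
If $f=J^mv$, then $J^1v=(d/dt)^jJ^{j+1-m}f$ for any integer $j\ge m$. Taking derivatives from the left, we see that $v$ has a progressively measurable version whenever $f$ is a continuous adapted process.

We shall bound the minimax risk by a Bayes risk (cf.\ Tsybakov (2009), Chapter 2). If $\vartheta$ is a random multiplier independent of $G$, and $X$ solves (2.1) with $\theta=\vartheta$, then for $d>0$
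\[
\cR_\ep(t)\ge d\,\inf_{\hat\theta}P\big(\vartheta\in\Theta,\ |\hat\theta(X)-\vartheta(t)|\ge d\big). \tag{2.4}
\]
The next lemma bounds this probability by moving the multiplier and the noise together.

\NI{\bf Lemma 2.2:} {\it Let $\omega=(\eta,W)$, where $\eta$ is standard normal and $W$ is an independent Wiener process of any finite dimension. Let $\vartheta(\omega)$ and $X(\omega)$ be Borel functions of $\omega$ with values in $C[0,1]$. Let $c$ be a constant, and let $v$ be progressively measurable for the filtration $\sigma(\eta,W_u,u\le s)$, with paths in $L^2[0,1]$. Put $\omega^*=(\eta+c,W+J^1v)$. Suppose that, on an event $\Omega_0$ of probability at least $0.9$,
\[
\vartheta(\omega)\in\Theta,\qquad c^2+\|v\|_{L^2}^2\le0.01,\qquad X(\omega^*)=X(\omega),
\]
and $|\vartheta(\omega^*)(t)-\vartheta(\omega)(t)|\ge2d$. Then, for every $\hat\theta$,}
\[
P\big(\vartheta\in\Theta,\ |\hat\theta(X)-\vartheta(t)|\ge d\big)\ge0.3 .
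\]

\NI{\bf Proof:} Let $\tau$ be the first time $s$ at which $c^2+\int_0^s|v|^2$ reaches $0.01$, with $\tau=1$ if there is none. Define $\omega^{**}$ like $\omega^*$, with $v1_{[0,\tau]}$ in place of $v$. Then $\omega^{**}=\omega^*$ on $\Omega_0$. Let $P'$ have density
\[
\exp\Big(-c\eta-\frac{c^2}2-\int_0^\tau v\,dW-\frac12\int_0^\tau|v|^2ds\Big).
\]
By Girsanov's theorem, the law of $\omega^{**}$ under $P'$ is that of $\omega$ under $P$. The Kullback divergence of $P$ from $P'$ is at most $0.005$. By Pinsker's inequality, their total variation distance is at most $0.05$.

Let $\Omega_1$ be the set of values of $\omega$ for which $\vartheta\notin\Theta$ or $|\hat\theta(X)-\vartheta(t)|\ge d$. On $\Omega_0$, at least one of $\omega$ and $\omega^{**}$ lies in $\Omega_1$. Hence $0.9\le2P(\omega\in\Omega_1)+0.05$. It remains to subtract $P(\vartheta\notin\Theta)\le0.1$. \hfill$\Box$

\section{Rates of Estimation of the Multiplier}

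The first result needs no regularity of $G$ beyond continuity.

\NI{\bf Theorem 3.1:} {\it Let $t\in[0,1]$. Suppose that there are $\theta_0,\theta_1\in\Theta$ with $\theta_0(t)\ne\theta_1(t)$ such that $P_{\theta_0,\ep_0}$ and $P_{\theta_1,\ep_0}$ are not mutually singular for some $\ep_0$. Then}
\[
\liminf_{\ep\to0}\ \ep^{-1}\cR_\ep(t)>0 .
\]

Now let $r:(0,\infty)\to(0,\infty)$ satisfy the following condition.

\NI$(A_1)$ There are $1<p\le q<\infty$ such that $r(u)/u^p$ is non-decreasing and $r(u)/u^q$ is non-increasing.

\medskip
Examples are $u^a$ with $a>1$ and, near zero, $u^a$ times any power of $\log(1/u)$.

\NI{\bf Theorem 3.2:} {\it Suppose that $r$ satisfies $(A_1)$, and let $0<\alpha<\rho$. There is a centered Gaussian process $G$, not depending on $\ep$, with $G_0=0$ and paths in $C^\alpha$, for which the following hold.

(a) There are estimators $\hat\theta_\ep$ such that
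\[
\sup_{\theta\in\Theta}E_\theta\sup_{0\le t\le1}|\hat\theta_\ep(t)-\theta(t)|\le C\,r(\ep).
\]

(b) For every $t\in(0,1]$, we have $\liminf_{\ep\to0}\cR_\ep(t)/r(\ep)>0$.

(c) For every $\ep$, the laws $P_{\theta,\ep}$, $\theta\in\Theta$, are pairwise singular.}

\medskip
Thus $r(\ep)$ is the exact minimax rate at every point of $(0,1]$, and also in the supremum norm. If $\rho>1$, the noise can be taken continuously differentiable.

\section{Proofs of Theorems 3.1 and 3.2}

We write $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm. The proof of Theorem 3.1 uses three classical results.

\NI(F1) {\it The Feldman--H\'ajek theorem} (Bogachev (1998), Chapters 2 and 6). Let $\cH\subset C[0,1]$ be the Cameron--Martin space of $G$. Let $T$ be a bounded invertible operator on $C[0,1]$, and let $f\in C[0,1]$. If the laws of $G$ and $TG+f$ are not singular, then $f\in\cH$, $T\cH=\cH$, and $T^*T-I$ is Hilbert--Schmidt on $\cH$.

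\NI(F2) {\it Carleman's inequalities} (Dunford and Schwartz (1963), Chapter XI). The regularized determinant $\det_2(I+\Delta)$ is an analytic function of the Hilbert--Schmidt operator $\Delta$. It is non-zero exactly when $I+\Delta$ is invertible, and then
\[
|{\det}_2(I+\Delta)|\le e^{\|\Delta\|_{HS}^2/2},\qquad
|{\det}_2(I+\Delta)|\,\|(I+\Delta)^{-1}\|\le e^{(1+\|\Delta\|_{HS}^2)/2}.
\]

\NI(F3) {\it Sakhnovich's theorem} (Gohberg and Krein (1970), Chapters I and III). If $B$ is a compact operator with spectrum $\{0\}$ and $B+B^*$ is Hilbert--Schmidt, then $B$ is Hilbert--Schmidt.

\medskip
The difficulty is to pass from one non-singular pair to the segment joining it, since (F1) determines $T$ only up to a unitary factor. The next lemma removes that factor. Its proof follows the methods of Wermer (1952) and of Radjabalipour and Radjavi (1975).

\NI{\bf Lemma 4.1:} {\it Let a separable Hilbert space $\cH$ be continuously embedded in a Banach space $\cB$. Let $S$ be a bounded operator on $\cB$ with spectral radius zero, and put $T=I-S$. If $T\cH=\cH$ and $T^*T-I$ is Hilbert--Schmidt on $\cH$, then $S$ is Hilbert--Schmidt on $\cH$.}

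\NI{\bf Proof:} Complexify both spaces. By the closed graph theorem, $T$ is bounded and invertible on $\cH$. Its polar decomposition gives $T=Q+\Delta$, with $Q$ unitary and $\Delta$ Hilbert--Schmidt. For $|z|\ne1$,
\[
T-z=(I+\Delta_z)(Q-z),\qquad \Delta_z=\Delta(Q-z)^{-1},\qquad
\|\Delta_z\|_{HS}\le\frac{C}{|\,|z|-1|}.
\]
Since $T-z$ is injective on $\cB$, the operator $I+\Delta_z$ is injective, and hence invertible. So $\log|\det_2(I+\Delta_z)|$ is harmonic off the unit circle, including at infinity.

For $0<\delta\le1/2$, this function is at most $C\delta^{-2}$ on the disc $|z|\le1-\delta/2$. Harnack's inequality, applied to its difference from this bound, shows that it is at least $-C\delta^{-3}$ on $|z|=1-\delta$. The same argument applies in the variable $1/z$. By (F2),
\[
\|(T-z)^{-1}\|_{\cH\to\cH}\le\exp(C\delta^{-3})\qquad\text{for }|z|=1\pm\delta .
\]
Cauchy's formula with $\delta=\frac12|j|^{-1/4}$ now gives $\|T^j\|_{\cH\to\cH}\le\exp(C|j|^{3/4})$ for all integers $j\ne0$.

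Fix $z_0\ne1$ on the unit circle. Choose a Gevrey function $\phi$ on the circle that vanishes near $1$, with $\phi(z_0)\ne0$ and Fourier coefficients $|\phi_j|\le C\exp(-|j|^{4/5})$. Then $\sum_j\phi_jT^j$ converges absolutely in the operator norm of $\cH$. On $\cB$ the spectrum of $T$ is $\{1\}$, and for $0<s<1$
\[
\sum_js^{|j|}\phi_jT^j=\int\phi(z)\big[(I-s\bar zT)^{-1}+(I-szT^{-1})^{-1}-I\big]\frac{|dz|}{2\pi}.
\]
As $s\uparrow1$, the bracket tends to $(I-\bar zT)^{-1}+(I-zT^{-1})^{-1}-I=0$, uniformly on the support of $\phi$. Since $\cH$ is embedded in $\cB$, it follows that $\sum_j\phi_jT^j=0$ on $\cH$. Therefore
\[
\phi(Q)=\sum_j\phi_j(Q^j-T^j)
\]
is compact, and $z_0$ is not in the essential spectrum of $Q$. As $z_0\ne1$ was arbitrary, $Q-I$ is compact. So $S$ is compact on $\cH$.

The operator $S$ has no non-zero eigenvalue, so its spectrum on $\cH$ is $\{0\}$. Hence $B=(I-T)(I+T)^{-1}$ is compact with spectrum $\{0\}$, and
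\[
B+B^*=2(I+T^*)^{-1}(I-T^*T)(I+T)^{-1}
\]
is Hilbert--Schmidt. By (F3), so are $B$ and $S=B(I+T)$. \hfill$\Box$

\NI{\bf Proof of Theorem 3.1:} On $C[0,1]$ put $M_\theta f=J^1(\theta f)$, so that $X=(I-M_\theta)^{-1}(1+\ep G)$. Let
\[
S=M_{\theta_1-\theta_0}(I-M_{\theta_0})^{-1},\qquad
\theta_s=\theta_0+s(\theta_1-\theta_0)\in\Theta,\quad 0\le s\le1 .
\]
We have $|Sf(u)|\le C\int_0^u|f|$, so $\|S^j\|\le C^j/j!$ and $S$ has spectral radius zero. The bijection $X\mapsto\ep^{-1}((I-M_{\theta_s})X-1)$ carries $P_{\theta_s,\ep}$ to the law of $G$. It carries $P_{\theta_0,\ep}$ to the law of
\[
(I-sS)G-s\ep^{-1}S1 . \tag{4.1}
\]
Take $s=1$ and $\ep=\ep_0$. By (F1) and Lemma 4.1, $S1\in\cH$ and $S$ is Hilbert--Schmidt on $\cH$.

For small $s$, the covariance of $(I-sS)G$ relative to that of $G$ is the operator $(I-sS)(I-sS)^*$ on $\cH$. Its eigenvalues $1+\lambda_j$ satisfy $\sum\lambda_j^2=O(s^2)$. In its eigenbasis both laws are products of normal laws, and their Kullback divergence is $\frac12\sum(\lambda_j-\log(1+\lambda_j))=O(s^2)$. By (4.1), the Cameron--Martin formula and Pinsker's inequality, the total variation distance between $P_{\theta_s,\ep}$ and $P_{\theta_0,\ep}$ is at most
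\[
Cs+s\ep^{-1}\|S1\|_\cH .
\]
For $s=\lambda\ep$, with a small fixed $\lambda>0$, this is at most $1/2$. Le Cam's two-point inequality gives $\cR_\ep(t)\ge\frac14\lambda\ep|\theta_1(t)-\theta_0(t)|$. \hfill$\Box$

\NI{\bf Proof of Theorem 3.2:} The noise will contain a fixed rough function $g$. Because the multiplier acts on $g$ too, one path yields two noisy readings of $\theta$. We correlate their errors so that together they determine $\theta$ up to one real constant. That constant can be read most accurately at times of order $\ep$, and a coefficient $b$ controls how its error spreads to later times.

\NI{\it Step 1. The noise.} By increasing $\alpha$, we may assume that $\alpha$ is not an integer and that $\rho-1/2<\alpha<\rho$. Put $\beta=\alpha+1$. Choose a real $m$ and an integer $n$ with
\[
\rho+\tfrac12<m<\beta,\qquad n\ge q,
\]
and put $\mu=n+m$.

The function $u\mapsto\log r(e^u)$ has difference quotients in $[p,q]$. Convolution with a smooth compactly supported probability density preserves this and changes the function by a bounded amount. We may therefore assume that $r$ is smooth and that
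\[
b(t)=\frac{tr'(t)}{r(t)}-\frac32
\]
satisfies $|b^{(j)}(t)|\le C_jt^{-j}$ for all $j\ge0$. Note that
\[
\exp\Big(-\int_u^t\frac{b(s)}s\,ds\Big)=\frac{r(u)}{r(t)}\Big(\frac tu\Big)^{3/2}. \tag{4.2}
\]

The Weierstrass function $g(t)=\sum_{j\ge0}2^{-j\alpha}\sin(2^jt)$ belongs to $C^\alpha$. It is not in $C^\rho$ on any interval. To see this, let $\psi$ be smooth and supported inside the interval, with $\int\psi=1$. The Fourier transform of $\psi g$ at $2^j$ has modulus $(\frac12+o(1))2^{-j\alpha}$, whereas that of a compactly supported $C^\rho$ function is $O(2^{-j\rho})$.

Let $\zeta,\eta$ be standard normal and $W$ a Wiener process, all independent. Define
\[
R=\Lambda_mW,\qquad N_t=t^nR_t,\qquad
Z_t=t^\mu\Big(\eta-\int_0^tb(s)s^{-m}R_s\,ds\Big),
\]
\[
G_t=\zeta g(t)+\int_0^t\big[N_s+(Z_s-sN_s)g(s)\big]ds . \tag{4.3}
\]
The variable $\Xi=|\zeta|+|\eta|+\|R\|_\rho$ has moments of all orders. Since $R$ extended by zero is in $C^\rho$, we have $\|R\|_{\rho,\ell}\le C\ell^\rho\Xi$. As $\rho-m>-1$, the integral defining $Z$ converges, and $\|Z\|_{\rho,\ell}\le C\ell^\mu\Xi$. Since $\mu>\rho$, Lemma 2.1(b) yields
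\[
\|N\|_\rho+\|Z\|_\rho+\|G\|_\alpha\le C\,\Xi . \tag{4.4}
\]
The process $G$ is linear in $(\zeta,\eta,W)$, and so it is centered Gaussian.

\NI{\it Step 2. What the path reveals.} For $\theta\in C^\rho$ put
\[
A=\ep\zeta,\qquad U=X-Ag,
\]
\[
Y_t=\theta(t)U_t+\ep N_t,\qquad V_t=A\theta(t)+\ep(Z_t-tN_t). \tag{4.5}
\]
Equation (2.1) is equivalent to
\[
U'=\theta U+\ep N+Vg,\qquad U_0=1 . \tag{4.6}
\]
Thus $U=x\,(1+J^1[(\ep N+Vg)/x])\in C^\beta$. Since $\beta>\rho$, both $Y$ and $V$ are in $C^\rho$. Put $\kappa=e^{-L}/2$. By the formula for $U$ and (4.4), there is $c_0>0$ such that
\[
\theta\in\Theta,\ \ \ep\Xi\le c_0\quad\Longrightarrow\quad
\min U\ge\kappa,\ \ \|U\|_\beta\le C,\ \ 2|A|\le\kappa . \tag{4.7}
\]

We have $X=1+Ag+J^1(Y+Vg)$. We claim that the map $(A,Y,V)\mapsto Ag+J^1(Y+Vg)$ is injective on $\mathbb R\times C^\rho\times C^\rho$. If the image is zero, then $Ag\in C^{\alpha+1}\subset C^\rho$, so $A=0$ and $Y+Vg=0$. If $V$ were non-zero at some point, then $g=-Y/V$ would be in $C^\rho$ near that point. So $V=Y=0$, which proves the claim.

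The map is continuous for the uniform topology, in which closed balls of $\mathbb R\times C^\rho\times C^\rho$ are compact. Its inverse is continuous on the image of each ball, and hence Borel. Consequently $A,U,Y,V$ are Borel functions of $X$ that do not depend on $\theta$.

\NI{\it Step 3. Proof of (a).} Put $h=2|A|/\kappa$ and $D_t=A+tU_t$. Outside the observable event $\{0<h\le1,\ \min U\ge\kappa\}$ set $\hat\theta_\ep=0$. By (4.7), this contributes at most $L\,P(\ep\Xi>c_0)\le C\ep^q\le Cr(\ep)$ to the risk.

Now work on that event. For $h\le t\le1$ we have $\frac12tU_t\le D_t\le\frac32tU_t$. Hence
\[
\Big|\frac{U_t}{D_t}-\frac1t\Big|=\frac{|A|}{tD_t}\le\frac h{t^2},
\]
and (4.2) gives
\[
\exp\Big(-\int_h^tb(s)\frac{U_s}{D_s}\,ds\Big)\le C\,\frac{r(h)}{r(t)}\Big(\frac th\Big)^{3/2}. \tag{4.8}
\]
The process
\[
F_t=t^{-\mu}(V_t+tY_t)+\int_h^tb(s)s^{-\mu}Y_s\,ds,\qquad h\le t\le1,
\]
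is observable. By (4.5), $V_t+tY_t=D_t\theta(t)+\ep Z_t$. By the definition of $Z$, the quantity $t^{-\mu}Z_t+\int_h^tb(s)s^{-\mu}N_s\,ds$ does not depend on $t$. Therefore $y_t=t^{-\mu}D_t\theta(t)$ satisfies exactly the equation
\[
y_t+\int_h^tb(s)\frac{U_s}{D_s}\,y_s\,ds=y_h+F_t-F_h . \tag{4.9}
\]

For $t\le h$ define $\hat\theta_\ep(t)=Y_t/U_t$. Let $\hat y$ be the solution of the linear equation (4.9) with $y_h$ replaced by $h^{-\mu}D_hY_h/U_h$. For $t\ge h$ define $\hat\theta_\ep(t)=t^\mu\hat y_t/D_t$. Subtracting the equations for $\hat y$ and $y$, we obtain, for $t\ge h$,
\[
\hat\theta_\ep(t)-\theta(t)=\frac{t^\mu}{D_t}\cdot\frac{\ep D_hR_h}{h^mU_h}\,
\exp\Big(-\int_h^tb(s)\frac{U_s}{D_s}\,ds\Big).
\]
Put $\xi=h^{1/2-m}\sup_{s\le h}|R_s|$. By $(A_1)$, $t^{\mu+1/2}\le Cr(t)$ on $(0,1]$. So (4.8) gives, for $t\ge h$,
\[
|\hat\theta_\ep(t)-\theta(t)|\le C\ep\xi\,\frac{r(h)}h\,\frac{t^{\mu+1/2}}{r(t)}\le C\ep\xi\,\frac{r(h)}h .
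\]
For $t\le h$ the error is $\ep|N_t|/U_t\le C\ep\xi h^{\mu-1/2}$, which obeys the same bound.

By self-similarity and independence, $E(\xi\mid\zeta)=E\|R\|_\infty$ on $\{0<h\le1\}$. Since $h=2\ep|\zeta|/\kappa$, the condition $(A_1)$ gives
\[
\ep\,r(h)/h\le Cr(\ep)\big(|\zeta|^{p-1}+|\zeta|^{q-1}\big).
\]
Taking expectations proves (a).

\NI{\it Step 4. Proof of (b).} Let $\tilde W$ be a Wiener process independent of $(\zeta,\eta,W)$. Use the random multiplier
\[
\vartheta(s)=\ep s^n(\Lambda_m\tilde W)_s .
\]
Condition on a value $\zeta\in[1,2]$, so that $A\in[\ep,2\ep]$ is a constant. All bounds below are uniform in this value. Put $\omega=(\eta,W,\tilde W)$. For small $\ep$, the event $\Omega_0=\{\vartheta\in\Theta,\ \ep\Xi\le c_0\}$ has probability at least $0.9$.

Choose a smooth function $\chi\ge\kappa/2$ with $\chi(u)=u$ for $u\ge\kappa$. Define the adapted processes
\[
\bar U=\chi(U),\qquad \bar D_s=A+s\bar U_s,
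\]
\[
\Phi_s=\exp\Big(-\int_0^sb(u)\frac{\bar U_u}{\bar D_u}\,du\Big),\qquad
f_s=\frac{s^m\Phi_s}{\bar D_s}.
\]
On $\Omega_0$ we have $\bar U=U$ and $\bar D=D$. The constants in (4.10)--(4.12) depend on the path only through an upper bound for $\|\bar U\|_\beta$. They are therefore finite almost surely, and by (4.7) they are non-random on $\Omega_0$.

We have $\bar D_s\asymp A+s$ and $|\bar U_s/\bar D_s-1/s|\le CA/s^2$. With (4.2) this gives
\[
\Phi_s\asymp1\quad(s\le A),\qquad
\Phi_s\asymp\frac{r(A)}{r(s)}\Big(\frac sA\Big)^{3/2}\quad(s\ge A). \tag{4.10}
\]
As functions of $s\in[\frac14,1]$, the quantities $\bar U_{\ell s}$, $b(\ell s)$ and $\bar D_{\ell s}/(A+\ell)$ are bounded in $C^\beta$, uniformly in $\ell$ and $A$. The last of them is also bounded away from zero. Hence the derivative of $\log(\Phi_{\ell s}/\Phi_\ell)$, which is $-\ell b(\ell s)\bar U_{\ell s}/\bar D_{\ell s}$, is bounded in $C^\beta$. It follows that
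\[
\|f\|_{\beta,\ell}+\|\bar Uf\|_{\beta,\ell}\le C\,\frac{\ell^m\Phi_\ell}{A+\ell}. \tag{4.11}
\]
By (4.10) and $(A_1)$, and because $p>1$,
\[
\sum_\ell\frac{\ell^{1/2}\Phi_\ell}{A+\ell}
\le\frac C{\sqrt A}\Big[\sum_{\ell\le A}\Big(\frac\ell A\Big)^{1/2}+\sum_{\ell>A}\Big(\frac A\ell\Big)^{p-1}\Big]
\le\frac C{\sqrt\ep}. \tag{4.12}
\]
Lemma 2.1(b) now provides progressively measurable $v,\tilde v$ with paths in $L^2$ such that
\[
\bar Uf=J^mv,\qquad f=J^m\tilde v,
\]
and $\|v\|_{L^2}^2+\|\tilde v\|_{L^2}^2\le C/\ep$ on $\Omega_0$.

Let $c=\lambda\sqrt\ep$, and put
\[
\omega^*=(\eta-c,\ W-cJ^1v,\ \tilde W+cJ^1\tilde v).
\]
For a small fixed $\lambda>0$, the squared size $c^2(1+\|v\|_{L^2}^2+\|\tilde v\|_{L^2}^2)$ of this shift is at most $0.01$ on $\Omega_0$. Mark with a star the quantities computed from $\omega^*$. On $\Omega_0$, by (2.3),
\[
\vartheta^*(s)=\vartheta(s)+\ep cs^nf_s,\qquad N_s^*=N_s-cs^nU_sf_s,
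\]
\[
Z_s^*-Z_s=-cs^\mu\Big(1-\int_0^sb(u)\frac{U_u}{D_u}\Phi_u\,du\Big)=-cs^\mu\Phi_s=-cs^nD_sf_s .
\]
Hence $\vartheta^*U+\ep N^*=\vartheta U+\ep N$, and
\[
V_s^*-V_s=\ep cs^nf_s\,(A-D_s+sU_s)=0 .
\]
So $U$ also solves (4.6) with the starred data. By uniqueness $U^*=U$, and therefore $X^*=X$ on $\Omega_0$.

Fix $t\in(0,1]$. For small $\ep$ we have $A\le t$, and (4.10) shows that on $\Omega_0$
\[
\vartheta^*(t)-\vartheta(t)=\lambda\ep^{3/2}\,t^\mu\Phi_t/D_t\ge2c_1r(\ep),
\]
where $c_1>0$ depends on $t$ but not on $\ep$. Lemma 2.2 applies with $d=c_1r(\ep)$. Integrating over $\zeta\in[1,2]$ and using (2.4), we get
\[
\cR_\ep(t)\ge0.3\,P(1\le\zeta\le2)\,c_1r(\ep).
\]

\NI{\it Step 5. Proof of (c).} By (a), $\cR_\ep(t)=o(\ep)$ for every $t\in[0,1]$. Theorem 3.1 then excludes any non-singular pair of distinct multipliers. \hfill$\Box$

\NI{\bf Remarks:} (i) The examples depend on the multiplier acting on the noise. Suppose instead that we observe $J^1\theta+\ep G$, for any noise $G$. Since $\lambda\Theta\subset\Theta$ for $0<\lambda\le1$, scaling shows that the minimax risk at level $\lambda\ep$ is at least $\lambda$ times that at level $\ep$. It is thus identically zero or at least of order $\ep$. No rate satisfying $(A_1)$ occurs in that model.

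(ii) The noise (4.3) is built for the given $\rho$ and $r$, and the estimator uses its structure and the complete path. We make no claim that such rates occur for noises with stationary increments, or under discrete observation.

\section{The Set of Minimax Exponents}

Fix $t\in(0,1)$. Call $a$ the {\it minimax exponent} of $G$ if $\cR_\ep(t)\asymp\ep^a$. We now find all such numbers under the following condition, in which $0<H\le1$.

\NI$(A_2)$ $E(G_u-G_s)^2\le C|u-s|^{2H}$ for all $s,u\in[0,1]$.

\medskip
A centered Gaussian process has H\"older paths of some positive order exactly when $(A_2)$ holds for some $H$. One direction is Kolmogorov's criterion. The other follows from the Gaussian zero-one law and Fernique's theorem.

We begin with the kernel estimator of Prakasa Rao (2022). Let $K$ be a continuously differentiable kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)du=0$ for integers $1\le j<\rho$. For small $h$, integration by parts gives
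\begin{align*}
\Pi_h&=\frac1h\int_0^1K\Big(\frac{s-t}h\Big)dX_s\\
&=\int K(u)\theta(t+hu)X_{t+hu}\,du-\frac\ep h\int K'(u)(G_{t+hu}-G_t)\,du .
\end{align*}
Since $\|\theta x\|_\rho\le C$, Taylor's formula, (2.2) and $(A_2)$ yield
\[
E_\theta|\Pi_h-\theta(t)x_t|\le C(h^\rho+\ep+\ep h^{H-1}).
\]
The error of the estimator $\Pi_h/\max(X_t,e^{-L})$ is at most $e^L(|\Pi_h-\theta(t)x_t|+L|X_t-x_t|)$. Taking $h=\ep^{1/(\rho+1-H)}$, we obtain
\[
\cR_\ep(t)\le C\ep^{\rho/(\rho+1-H)}. \tag{5.1}
\]
In particular, the rate $\ep$ is attained when $(A_2)$ holds with $H=1$.

Next let $\rho/(\rho+1-H)\le a\le1$, and put $H'=\rho+1-\rho/a\in[H,1]$. We take $G=\Lambda_{\sigma+1}W$, with the following parameters.
\begin{itemize}
\item If $H'<1$, let $\sigma=H'-\frac12$, $\max(\sigma,0)<\beta<H'$ and $h=\ep^{a/\rho}$.
\item If $H'=1$, let $\sigma=1$, $\beta=\frac54$ and $h=\min(t,1-t)$. Here $G=J^1W$.
\end{itemize}
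In both cases $G$ has paths in $C^\beta$ and satisfies $(A_2)$ with exponent $H'$, hence also with exponent $H$. By (5.1), $\cR_\ep(t)\le C\ep^a$. In both cases, too,
\[
\ep^ah^{-\rho}\le C,\qquad \ep^{a-1}h^{1/2-\sigma}\le C. \tag{5.2}
\]

Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$, and put $\psi_h(s)=\psi((s-t)/h)$. Use the random multiplier $\vartheta=\lambda\ep^a\eta\psi_h$, where $\eta$ is standard normal and independent of $W$, and $\lambda>0$ is small. The event $\Omega_0=\{|\eta|\le2,\ \ep\|G\|_\beta\le1\}$ has probability at least $0.9$ for small $\ep$. On it, $\vartheta\in\Theta$ by (5.2), and $\|X\|_\beta\le C$ by (2.1).

Apply Lemma 2.1(a) to $\phi(u)=\psi(u-1)X_{t-h+hu}$, then translate and rescale. This gives a progressively measurable $v$ with
\[
J^1(\psi_hX)=J^{\sigma+1}v,\qquad \|v\|_{L^2}\le Ch^{1/2-\sigma}\|X\|_\beta .
\]
With $c=1/20$, consider the shift
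\[
(\eta,W)\mapsto(\eta+c,\ W-c\lambda\ep^{a-1}J^1v).
\]
By (2.1) and (2.3), it leaves $X$ unchanged. It increases $\vartheta(t)$ by $c\lambda\ep^a$. By (5.2), its squared size on $\Omega_0$ is at most $c^2(1+C\lambda^2)$, which is below $0.01$ for small $\lambda$. Lemma 2.2 and (2.4) show that $\cR_\ep(t)\asymp\ep^a$.

Finally, let $a>1$ and $\rho>H$. Apply Theorem 3.2 with $r(u)=u^a$ and $H<\alpha<\rho$. The resulting noise has minimax exponent $a$, and it satisfies $(A_2)$ by (4.4). Together with (5.1), this proves part (a) of the following theorem. Part (b) follows from (5.1) and from part (a) with $H$ small.

\NI{\bf Theorem 5.1:} {\it Let $0<t<1$.

(a) Let $0<H\le1$ and $\rho>H$. A real number $a$ is the minimax exponent of some centered Gaussian process satisfying $(A_2)$ if and only if $a\ge\rho/(\rho+1-H)$.

(b) Let $\rho>0$. A real number $a$ is the minimax exponent of some centered Gaussian process with H\"older paths of positive order if and only if $a>\rho/(\rho+1)$.}

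\bigskip
\NI{\bf References:}
\begin{description}

\item Bogachev, V.I. (1998) {\it Gaussian Measures}, American Mathematical Society, Providence.

\item Donoho, D.L. (1994) Statistical estimation and optimal recovery, {\it Annals of Statistics}, {\bf 22}, 238--270.

\item Dunford, N. and Schwartz, J.T. (1963) {\it Linear Operators, Part II}, Interscience, New York.

\item Gohberg, I.C. and Krein, M.G. (1970) {\it Theory and Applications of Volterra Operators in Hilbert Space}, American Mathematical Society, Providence.

\item Kobayashi, M., Nishiwaki, Y., Shimizu, Y. and Takaoka, N. (2025) Maximum likelihood estimation of mean functions for Gaussian processes under small noise asymptotics, arXiv:2507.05628.

\item Kutoyants, Yu. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.

\item Mauldin, R.D., Preiss, D. and von Weizs\"acker, H. (1983) Orthogonal transition kernels, {\it Annals of Probability}, {\bf 11}, 970--988.

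\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of linear multiplier for fractional diffusion processes, {\it Stochastic Analysis and Applications}, {\bf 29}, 706--712.

\item Prakasa Rao, B.L.S. (2022) Nonparametric estimation of linear multiplier in SDEs driven by general Gaussian processes, arXiv:2209.02144.

\item Radjabalipour, M. and Radjavi, H. (1975) On decomposability of compact perturbations of normal operators, {\it Canadian Journal of Mathematics}, {\bf 27}, 725--735.

\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.

\item Wang, Y. (1996) Function estimation via wavelet shrinkage for long-memory data, {\it Annals of Statistics}, {\bf 24}, 466--484.

\item Wermer, J. (1952) The existence of invariant subspaces, {\it Duke Mathematical Journal}, {\bf 19}, 615--622.

\end{description}
\end{document}
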